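\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\Ah}{\hat{A}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Generalization Bounds for Graph Convolutional Networks:\\ A Four-Cycle Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
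Graph convolutional networks (GCNs) average their hidden representations over a graph, so the graph helps determine how much noise they can fit. For two-layer GCNs whose weights are constrained only in spectral norm, Wang et al.\ (2026) bound the generalization error by a multiple of $\eta/\sqrt m$. Here $\eta$ counts the edges used by the normalized adjacency matrix $\Ah$, and $m$ of the $n$ nodes are labeled. We show that the governing quantity is instead $\tau=\tr(\Ah^4)$, a degree-weighted count of closed walks of length four. For ReLU GCNs of any width and any depth at least two, on any graph, we prove a bound of order $(1+n/m)^{1/4}\sqrt{\tau/m}$. It has no logarithmic factors and needs no spectral gap. For general Lipschitz activations, $\tau$ becomes $\tau+O(\log n)$. The proof rests on a nonlinear version of Horn's singular value inequality. We also prove lower bounds. When the features are free and a constant fraction of the nodes is labeled, $\sqrt{\tau/m}$ is the exact order of the two-layer Rademacher complexity on every graph. With fixed features, this order is attained for every feasible combination of size, degree and $\tau$ among regular graphs, up to constants. Finally, at no depth can the fourth power of $\Ah$ be replaced by a higher one.
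\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are a standard model for prediction on relational data, and the graph convolutional network (GCN) of \citet{kipf} is their most widely studied instance. In semi-supervised node classification, a GCN sees a whole graph together with the labels of some nodes, and it must predict the remaining labels. Its generalization error depends both on its weights and on the graph through which it passes messages.

Existing theory describes the first dependence much better than the second. Bounds based on stability \citep{verma}, Rademacher complexity \citep{garg,lv,esser} and PAC-Bayesian analysis \citep{liao,ju} typically charge for the graph through a degree or an operator norm. They obtain convergence by restricting the algorithm, the width, or an entrywise norm of the weights. \citet{wang} recently asked how much the graph itself contributes. They constrain only the spectral norms of the weights and obtain a bound proportional to the number $\eta$ of aggregation edges.

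This setting isolates the role of the graph. Without edges, spectral norm constraints give no width-independent guarantee for ReLU networks \citep{vardi}, so any such guarantee must come from aggregation. The edge count, however, cannot describe this effect. Because of self-loops we have $\eta\ge n$, and the factor $\eta/\sqrt m$ is at least $\sqrt n$ whenever $m\le n$.

In this paper, we identify the structural quantity that does describe it. Let $\Lambda$ be the product of the feature bound and the spectral norm bounds, and let $\tau=\tr(\Ah^4)$. For ReLU GCNs with an $L$-Lipschitz loss and uniformly sampled nodes, we prove that with probability at least $1-\delta$ the population and empirical risks of every network satisfy
\begin{equation}\label{eq:intro}
\epsilon(f)\le\hat\epsilon(f)+700\,L\Lambda\Big(1+\frac nm\Big)^{1/4}\sqrt{\frac{\tau}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}
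The quantity $\tau=\|\Ah^2\|_F^2$ is what one would expect if the last two aggregations were applied one directly after the other. In a GCN they are separated by an activation, which can move energy between graph frequencies. The main work is to show that this costs only a constant factor.

Our contributions are the following.
\begin{itemize}
\item[1.] We prove a generalization bound for GCNs of arbitrary width and depth under spectral norm constraints alone (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It replaces $\eta$ by a quantity of order at most $\sqrt n$, which can stay bounded while $\eta$ grows like $n^{3/2}$. It holds for all Lipschitz activations and uniformly over the node features.
\item[2.] We prove the underlying inequality: when two linear maps are separated by an arbitrary Lipschitz map, their singular values still multiply in the Rademacher average (Theorem~\ref{thm:horn}).
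\item[3.] We prove lower bounds of order $\sqrt{\tau/m}$, on every graph for free features and on a full range of regular graphs for fixed features (Theorems~\ref{thm:every} and~\ref{thm:fixed}). We also show that the exponent four is optimal at every depth (Theorem~\ref{thm:deep}).
\end{itemize}

Section~\ref{sec:pre} fixes the setting and reviews earlier bounds. Section~\ref{sec:over} shows how much noise a GCN can fit on a given graph. Section~\ref{sec:gen} proves the corresponding generalization bounds. Section~\ref{sec:con} concludes and lists what remains open.

\section{Preliminaries}\label{sec:pre}

This section describes the learning problem and the hypothesis class, and then places them among earlier results.

\subsection{Notation}

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes with adjacency matrix $A$, and let $\At=A+I$. The degree $d_v$ is the $v$-th row sum of $\At$, so it includes the self-loop. We write $d_{\min}=\min_v d_v$, and call $G$ $d$-regular if all $d_v$ equal $d$. The normalized adjacency matrix has entries $\Ah_{uv}=\At_{uv}/\sqrt{d_ud_v}$. Its eigenvalues are ordered so that $1=|\lambda_1|\ge\dots\ge|\lambda_n|$, and $\eta$ is the number of its nonzero entries.

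For a matrix $M$, we write $\|M\|_2$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values, padded with zeros. The all-ones vector and matrix are $\one$ and $J$.

The graph is fixed. The labeled pairs $(v_1,y_1),\dots,(v_m,y_m)$ are drawn independently from a distribution $\mathcal D$ on nodes and labels. Sampling is called \emph{uniform} if each $v_j$ is uniform on $V$. Sampling without replacement is treated in Remark~\ref{rem:ext}. We put $\cS=(v_1,\dots,v_m)$ and let $\Ah_\cS\in\R^{m\times n}$ consist of the rows $v_1,\dots,v_m$ of $\Ah$.

A predictor is a vector $f\in\R^V$. The loss $\ell(y,\cdot)$ is $L$-Lipschitz with values in $[0,1]$, and
\[
\epsilon(f)=\E_{(v,y)\sim\mathcal D}\,\ell(y,f_v),\qquad \hat\epsilon(f)=\frac1m\sum_{j=1}^m\ell(y_j,f_{v_j}).
\]
With independent uniform signs $\zeta_j$, the empirical Rademacher complexity of a class $\F$ is
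\[
\Rad(\F)=\E_\zeta\sup_{f\in\F}\Big|\frac1m\sum_{j=1}^m\zeta_jf_{v_j}\Big|.
\]

\subsection{Graph Convolutional Networks}

A GCN of depth $K\ge2$ with feature matrix $X$ computes
\[
H^{(0)}=X,\qquad H^{(l)}=\sigma\big(\Ah H^{(l-1)}W^{(l)}\big)\quad(1\le l<K),\qquad f=\Ah H^{(K-1)}W^{(K)},
\]
where $W^{(K)}$ is a column vector and $\sigma$ acts entrywise. An activation on the output can be absorbed into the loss.

\begin{Assumption}\label{ass}
The activation $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. The weights satisfy $\|W^{(l)}\|_2\le R_l$, and the features satisfy $\|X\|_F\le B\sqrt n$.
\end{Assumption}

The last condition holds if every row of $X$ has norm at most $B$. We write $\Lambda=BR_1\cdots R_K$. Let $\F_X$ be the class of all such predictors with features $X$ and arbitrary finite widths. Let $\F$ be the union of the classes $\F_X$ over all admissible $X$ of any dimension. An upper bound for $\F$ applies to every $\F_X$, and it also covers node embeddings trained on the labels.

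\subsection{Generalization Theory for Graph Neural Networks}

For $K=2$ and feature rows of norm at most $B$, Theorem~2 of \citet{wang} states that
\begin{equation}\label{eq:wang}
\epsilon(f)\le\hat\epsilon(f)+\frac{2L\Lambda\,\eta}{\sqrt m}+\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{equation}
Our subject is the middle term. In the last term we will have $m$ in place of $n$, as is necessary even for a single predictor. The derivation of \eqref{eq:wang} passes through the estimate $\Rad(\F_X)\le\Lambda\|\Ah\|_2^2/\sqrt m$, obtained by removing the activation inside a Euclidean norm. Since $\|\Ah\|_2=1$, this estimate would eliminate the graph altogether. It is false in general, as Theorem~\ref{thm:fixed} shows, so an improvement needs a different argument.

The closest result under spectral norm constraints alone is due to \citet{mart}. Specialized to nonlinear GCNs, it bounds the Gaussian complexity over all $n$ nodes by $R_1\cdots R_K\|\Ah X\|_F/\sqrt n$. For constant features on a regular graph this equals $\Lambda$ and does not decay. They gain a further factor $1/\sqrt n$ when the network is linear.

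Other bounds restrict the weights more strongly. \citet{lv} assumes a Frobenius norm bound on the hidden layer. \citet{esser} use maximum row sums of the weights and of the aggregation matrix. The bound of \citet{ju} uses the spectral norm of the aggregation matrix, but also involves widths and Frobenius norms. Under Assumption~\ref{ass} these bounds grow with the width, although they can be smaller than ours for narrow networks. \citet{oono} study multi-scale GNNs through boosting, and \citet{keriven} study generalization to new random graphs.

We use the following standard consequence of symmetrization, contraction and the bounded differences inequality.

\begin{Lemma}[\citealp{bm}; {\citealp[Theorem 3.3 and Lemma 5.7]{mohri}}]\label{lem:std}
For any class $\F$ and $0<\delta<1$, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\F$:
\[
\epsilon(f)\le\hat\epsilon(f)+2L\Rad(\F)+3\sqrt{\frac{\log(2/\delta)}{2m}},\qquad
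\epsilon(f)\le\hat\epsilon(f)+2L\,\E\Rad(\F)+\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
\end{Lemma}

\section{Overfitting in GCNs Permitted by Graph Structure}\label{sec:over}

In this section, we introduce the four-cycle mass of a graph and show that it measures the ability of a GCN to fit random labels. Throughout the section, $\sigma$ is the ReLU and sampling is uniform. By homogeneity, we may take $B=R_1=\dots=R_K=1$ in the proofs.

\subsection{Four-Cycles as a Measure of Fitting Capacity}

\begin{Definition}[Four-cycle mass]
The four-cycle mass of $G$ is
\[
\tau=\tr(\Ah^4)=\sum_{k=1}^n\lambda_k^4=\sum_{u_1,u_2,u_3,u_4}\frac{\At_{u_1u_2}\At_{u_2u_3}\At_{u_3u_4}\At_{u_4u_1}}{d_{u_1}d_{u_2}d_{u_3}d_{u_4}}.
\]
\end{Definition}

The sum runs over all closed walks of length four, including degenerate ones. Such counts are a classical measure of quasirandomness \citep{cgw}.

\begin{Lemma}\label{lem:range}
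Every graph satisfies $1\le\tau\le\tr(\Ah^2)\le\sum_v1/d_v$. A $d$-regular graph satisfies
\begin{equation}\label{eq:range}
\max\{1,n/d^2\}\le\tau\le n/d.
\end{equation}
\end{Lemma}

\begin{proof}
The first two inequalities follow from $|\lambda_k|\le|\lambda_1|=1$. Moreover,
\[
\tr(\Ah^2)=\sum_{u,v}\frac{\At_{uv}}{d_ud_v}\le\sum_{u,v}\frac{\At_{uv}}2\Big(\frac1{d_u^2}+\frac1{d_v^2}\Big)=\sum_v\frac1{d_v},
\]
with equality for regular graphs. Finally, $\tau\ge(\tr\Ah^2)^2/n$ by the Cauchy--Schwarz inequality.
\end{proof}

We will use two moment inequalities. The first follows from H\"older's inequality. The second is the Khintchine--Kahane inequality for vectors $z_j$, with the constant of \citet{lo}:
\begin{equation}\label{eq:mom}
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}},\qquad
\E\Big\|\sum_j\zeta_jz_j\Big\|_2\ge\Big(\frac12\sum_j\|z_j\|_2^2\Big)^{1/2}.
\end{equation}

\begin{Theorem}\label{thm:every}
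Let $K=2$. For every graph and every $m$,
\[
\E\Rad(\F)\ge\frac{\Lambda}{2\sqrt2}\Big(1+\frac n{m\tau}\Big)^{-1/2}\sqrt{\frac\tau m}.
\]
\end{Theorem}

\begin{proof}
For a unit vector $\xi$, take $X=\sqrt n\,\xi$, $W^{(1)}=(1,-1)/\sqrt2$ and $W^{(2)}=(1,-1)^\top/\sqrt2$. Since $\sigma(x)-\sigma(-x)=x$, the output is $f=\frac12\sqrt n\,\Ah^2\xi$. Maximizing over $\xi$ and using \eqref{eq:mom} gives
\[
\Rad(\F)\ge\frac{\sqrt n}{2m}\,\E_\zeta\Big\|\sum_j\zeta_j\Ah^2e_{v_j}\Big\|_2\ge\frac{\sqrt{nY}}{2\sqrt2\,m},\qquad Y=\sum_{j=1}^m(\Ah^4)_{v_jv_j}.
\]
The summands of $Y$ are independent and lie in $[0,1]$. With $\nu=\E Y=m\tau/n$, we therefore have $\E Y^2\le\nu^2+\nu$. By \eqref{eq:mom}, $\E\sqrt Y\ge\sqrt\nu\,(1+1/\nu)^{-1/2}$, which proves the claim.
\end{proof}

\subsection{Fitting Capacity with Fixed Features}

The proof of Theorem~\ref{thm:every} adapts the features to the noise. We next show that the weights alone can do the same. The mechanism comes from \citet{vardi}: a sign matrix can have small spectral norm while its image under the ReLU has large row sums.

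\begin{Lemma}\label{lem:fit}
Let $B=R_1=\dots=R_K=1$ and let $G$ be regular. Let $C\in\{0,1\}^{n\times N}$ be the indicator matrix of a partition of $V$ into $N$ cells of equal size. Suppose that $\Ah C=CQ$, where $Q$ is symmetric with least singular value $s>0$. Suppose also that, for some admissible $W^{(1)},\dots,W^{(K-2)}$,
\[
H^{(K-2)}U=\gamma C\qquad\text{with }\|U\|_2\le1\text{ and }0<\gamma\le1.
\]
Then $\F_X$ contains $\frac{\gamma s}{2\sqrt2}CQt$ for every $t\in\{\pm1\}^N$. Consequently,
\begin{equation}\label{eq:fit}
\E\Rad(\F_X)\ge\frac{\gamma s}{2\sqrt2\,m}\,\E\|QZ\|_1,\qquad Z_a=\sum_{j:\ v_j\text{ in cell }a}\zeta_j.
\end{equation}
\end{Lemma}

\begin{proof}
Let $w>N$ be a power of two. Let $O$ consist of $N$ nonconstant rows of the Sylvester--Hadamard matrix of order $w$, divided by $\sqrt w$. Then $OO^\top=I$. Half of the entries in each row are positive, so $\sigma(O)\one=\frac12\sqrt w\,\one$. Put
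\[
\Theta=\big[\diag(\sigma(t))\,O,\ \diag(\sigma(-t))\,O\big],\qquad W^{(K-1)}=sUQ^{-1}\Theta,\qquad W^{(K)}=\frac1{\sqrt{2w}}\begin{pmatrix}\one\\-\one\end{pmatrix}.
\]
Since $\Theta\Theta^\top=I$, both weights have norm at most one. We have $\Ah H^{(K-2)}W^{(K-1)}=\gamma sC\Theta$, and hence $H^{(K-1)}=\gamma sC\sigma(\Theta)$. As $\sigma(\Theta)W^{(K)}=t/(2\sqrt2)$, the output is as claimed. Its correlation $\sum_j\zeta_jf_{v_j}$ equals $\frac{\gamma s}{2\sqrt2}\langle QZ,t\rangle$, and maximizing over $t$ gives \eqref{eq:fit}.
\end{proof}

To evaluate \eqref{eq:fit}, let $V'\subseteq V$ satisfy $\nu=m|V'|/n\ge1$. The sum $\sum_{j:v_j\in V'}\zeta_j$ has second moment $\nu$ and fourth moment at most $\nu+3\nu^2\le4\nu^2$. Thus \eqref{eq:mom} gives
\begin{equation}\label{eq:sum}
\E\Big|\sum_{j:\,v_j\in V'}\zeta_j\Big|\ge\frac{\sqrt\nu}2.
\end{equation}

Our graphs are built from projective planes. For a prime power $q$, let $\omega=q^2+q+1$. Let $P$ be the $\omega\times\omega$ matrix indexed by the one-dimensional subspaces of $\mathbb F_q^3$, with entry $1$ for orthogonal pairs and $0$ otherwise. It is symmetric, $P\one=(q+1)\one$, and $P^2=qI+J$. Its eigenvalues on $\one^\perp$ therefore have modulus $\sqrt q$.

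\begin{Theorem}\label{thm:fixed}
Let $K=2$. Let $(n_0,d_0,\tau_0)$ be positive numbers satisfying \eqref{eq:range}. There is a $d$-regular graph whose parameters $(n,d,\tau)$ are within absolute constant factors of $(n_0,d_0,\tau_0)$, and a feature matrix $X$ with rows of norm $B$, such that
\[
\E\Rad(\F_X)\ge\frac\Lambda{30}\sqrt{\frac\tau m}\qquad\text{for all }m\ge n/d.
\]
\end{Theorem}

\begin{proof}
Put $x=n_0/(d_0\tau_0)$, which lies in $[1,d_0]$. Let $q$ be the power of two in $[4x,8x)$, and let $b=\lceil d_0/x\rceil$ and $c=\lceil\tau_0\rceil$. Define the graph by
\begin{equation}\label{eq:levi}
\At=I_c\otimes\begin{pmatrix}I&P\\P&I\end{pmatrix}\otimes J_b.
\end{equation}
It has $N=2c\omega$ cells of size $b$, and $d=(q+2)b$. We have $\Ah C=CQ$ with $Q=\frac1{q+2}I_c\otimes\left(\begin{smallmatrix}I&P\\P&I\end{smallmatrix}\right)$. The nonzero eigenvalues of $\Ah$ are those of $Q$, namely
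\begin{equation}\label{eq:spec}
1\ \text{ and }\ \frac{-q}{q+2}\quad(c\text{ times each}),\qquad \frac{1\pm\sqrt q}{q+2}\quad(c(q^2+q)\text{ times each}).
\end{equation}
Since $(1+\sqrt q)^4+(1-\sqrt q)^4=2(q^2+6q+1)$ and $(q^2+q)(q^2+6q+1)\le(q+2)^4$, we get $c\le\tau\le4c$. Hence $\tau\asymp\tau_0$, $d\asymp d_0$ and $n\asymp\tau_0x^2\cdot d_0/x=n_0$.

Take $X=C$, and apply Lemma~\ref{lem:fit} with $U=I$, $\gamma=1$ and $s=(\sqrt q-1)/(q+2)$. Each coordinate of $(q+2)QZ$ is a sum as in \eqref{eq:sum}, with $\nu=m(q+2)/N=md/n\ge1$. Therefore
\[
\E\Rad(\F_X)\ge\frac s{2\sqrt2\,m}\cdot\frac N{q+2}\cdot\frac12\sqrt{\frac{m(q+2)}N}=\frac1{4\sqrt2}\sqrt{\frac{s^2N}{(q+2)m}}.
\]
As $q\ge4$, we have $\sqrt q-1\ge\sqrt q/2$ and $q+2\le3q/2$. Thus $s^2N/(q+2)\ge4c/27\ge\tau/27$. The claim follows from $4\sqrt{54}<30$.
\end{proof}

\subsection{Impact of Depth on the Fitting Capacity}

A linear GCN of depth $K$ applies $\Ah^K$, which suggests that $\tr(\Ah^{2K})$ might control deep networks. The next theorem rules this out. The early layers carry a short code for each cell through a few large eigenvalues, and one ReLU layer then expands the code into orthogonal features.

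\begin{Theorem}\label{thm:deep}
Fix $K\ge2$, $p>4$ and $0<\theta<1$. There are constants $c_0,C_0>0$ and a sequence of regular graphs with $n\to\infty$, each with a feature matrix $X$ with rows of norm $B$, such that
\[
\sum_k|\lambda_k|^p\le C_0,\qquad\tau\ge c_0n^{c_0},\qquad \E\Rad(\F_X)\ge c_0\Lambda\sqrt{\frac{\tau^{1-\theta}}m}\quad\text{for all }m\ge\sqrt n.
\]
\end{Theorem}

\begin{proof}
Put $\alpha=1-4/p$, and fix an even integer $h\ge2$ with $\theta\alpha h\ge2(K-2)/p$. Let $q\to\infty$ along powers of two, and set $N=\lceil q^{p/(p-1)}\rceil$, so that $q\le N\le q^2$. Implied constants depend only on $K$, $p$ and $\theta$.

\emph{The graph.} The matrix $\At_1=I_N\otimes J_\omega+(J_N-I_N)\otimes P$ is a symmetric $0/1$ matrix with unit diagonal and row sums $d_1=q^2+N(q+1)$. On $\R^N\otimes\one$, the matrix $\Ah_1=\At_1/d_1$ acts as the stochastic matrix
\[
Q_1=\big(q^2I+(q+1)J\big)/d_1.
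\]
Its eigenvalues are $1$ and $\lambda=q^2/d_1$, the latter $N-1$ times. From $Nq\le d_1\le3Nq$ and $\frac12N^{1-1/p}\le q\le N^{1-1/p}$, we obtain
\[
\tfrac16N^{-1/p}\le\lambda\le N^{-1/p}.
\]
On $\R^N\otimes\one^\perp$, the matrix $\Ah_1$ acts as $(J_N-I_N)\otimes P/d_1$. There it has $q^2+q$ eigenvalues of modulus at most $\sqrt q/(q+1)$, and $(N-1)(q^2+q)$ of modulus at most $\sqrt q/(N(q+1))$. Their fourth powers sum to at most $2$. Hence $\tr|\Ah_1|^p\le4$ and $\tr(\Ah_1^4)\asymp N\lambda^4\asymp N^\alpha$.

Define $G$ by $\At=\At_1^{\otimes h}$. Then $\sum_k|\lambda_k|^p\le4^h$ and $\tau\asymp N^{\alpha h}$. Also $N^{2h}\le n\le(3N^3)^h$, which gives the first two claims. The nodes split into $N^h$ equal cells indexed by $a\in[N]^h$. We have $\Ah C=CQ$ with $Q=Q_1^{\otimes h}$, whose least singular value is $s=\lambda^h$.

\emph{The first $K-2$ layers.} For independent uniform signs $\varepsilon_i$, let
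\[
\rho=\E\big[\sigma(\varepsilon_1+\dots+\varepsilon_h)\,\varepsilon_1\cdots\varepsilon_h\big].
\]
Condition on the signs other than the first two, and let $x=\varepsilon_3+\dots+\varepsilon_h$, an even integer. The average of $\sigma(x+\varepsilon_1+\varepsilon_2)\varepsilon_1\varepsilon_2$ is $\frac14[\sigma(x+2)-2\sigma(x)+\sigma(x-2)]$. This is $\frac12$ if $x=0$ and zero otherwise. When $x=0$, the product $\varepsilon_3\cdots\varepsilon_h$ equals $(-1)^{h/2-1}$. Hence $|\rho|=\frac12\Pr(x=0)>0$.

We verify the hypothesis of Lemma~\ref{lem:fit} with $\gamma=\lambda^{K-2}|\rho|/\sqrt h$. For $K=2$, take $X=C$ and $U=\gamma I$. For $K\ge3$, take $X=CF$, where the row of $F$ indexed by $a$ is the unit vector
\[
h^{-1/2}(e_{a_1},\dots,e_{a_h})\in\R^{hN}.
\]
Since $Q_1$ is stochastic, $QF=F(I_h\otimes Q_1)$. So $W_*=I_h\otimes\lambda Q_1^{-1}$ has norm one and satisfies $\Ah XW_*=\lambda X$.

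Let $\Xi$ be the matrix whose columns are $2^{-hN/2}\xi$ for all $\xi\in\{\pm1\}^{h\times N}$. Its rows are orthonormal. Choose $W^{(l)}=W_*$ for $l\le K-3$, and $W^{(K-2)}=W_*\Xi$. Because $X$ is nonnegative,
\[
H^{(K-3)}=\lambda^{K-3}X,\qquad H^{(K-2)}=\lambda^{K-2}C\sigma(F\Xi).
\]
Define $U_{\xi,a}=\operatorname{sign}(\rho)\,2^{-hN/2}\prod_i\xi_{i,a_i}$. The columns of $U$ are orthonormal, and
\[
\big(\sigma(F\Xi)U\big)_{a,a'}=\frac{\operatorname{sign}(\rho)}{\sqrt h}\,\E_\xi\Big[\sigma\Big(\sum_i\xi_{i,a_i}\Big)\prod_i\xi_{i,a_i'}\Big].
\]
If $a\ne a'$, the product contains a sign that is independent of all other factors, so the entry vanishes. If $a=a'$, it equals $|\rho|/\sqrt h$. Thus $H^{(K-2)}U=\gamma C$.

\emph{The last two layers.} Given $\cS$, the variables $Z_a$ are independent and centered. Jensen's inequality therefore gives $\E|(QZ)_a|\ge Q_{aa}\E|Z_a|$, and $Q_{aa}\ge\lambda^h$. Since $m\ge\sqrt n\ge N^h$, \eqref{eq:fit} and \eqref{eq:sum} yield
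\[
\E\Rad(\F_X)\ge\frac{\gamma\lambda^{2h}}{4\sqrt2}\sqrt{\frac{N^h}m}\gtrsim\sqrt{\frac{N^{\alpha h-2(K-2)/p}}m}\gtrsim\sqrt{\frac{\tau^{1-\theta}}m},
\]
where the last step uses the choice of $h$.
\end{proof}

\begin{Remark}\label{rem:gap}
Theorems~\ref{thm:fixed} and~\ref{thm:deep} also bound the generalization error itself from below. The predictors of Lemma~\ref{lem:fit} satisfy $\|f\|_\infty\le\Lambda/2$, because $Q$ is stochastic. Let the labels be independent uniform signs, let $L\Lambda\le1$, and let $\ell(y,z)$ be $\frac12-Lyz$ truncated to $[0,1]$. For these predictors, $\epsilon(f)-\hat\epsilon(f)=\frac Lm\sum_jy_jf_{v_j}$. Hence $\E\sup_{f\in\F_X}(\epsilon(f)-\hat\epsilon(f))$ is at least $L$ times the stated lower bounds.
\end{Remark}

\section{Generalization of GCNs Based on Four-Cycle Complexity}\label{sec:gen}

We now turn to upper bounds. We first define an empirical counterpart of $\tau$. We then prove an inequality for two linear maps separated by a nonlinearity, apply it to GCNs, and compare the outcome with Section~\ref{sec:over}.

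\subsection{Spectrum-Driven Structural Complexity}

Set $r_\sigma=1$ if $\sigma$ is positively homogeneous, as the ReLU and leaky ReLU are. Otherwise set $r_\sigma=2+2\lceil\log_4n\rceil$. For $1\le k\le n$, let $\mu_k=1$ if $k\le r_\sigma$, and $\mu_k=|\lambda_k|$ otherwise.

\begin{Definition}[Structural complexity]
The structural complexity of the labeled sample and that of the graph are
\[
\kappa(\cS)=\frac nm\sum_{k=1}^n\mu_k^2\,s_k(\Ah_\cS)^2,\qquad\tau_\sigma=\sum_{k=1}^n\mu_k^4.
\]
\end{Definition}

For homogeneous activations, $\tau_\sigma=\tau$, and $\kappa(\cS)=\tau$ when $\cS$ lists each node once. In general, $\tau\le\tau_\sigma\le\tau+3+\log_2n$. The rows of $\Ah$ have norm at most one, so
\begin{equation}\label{eq:kappa}
\kappa(\cS)\le\frac nm\|\Ah_\cS\|_F^2\le n\le\eta.
\end{equation}

\subsection{Singular Values across a Nonlinearity}

The inequality of \citet{horn} implies that $\|M\Phi T\|_F^2\le\sum_is_i(M)^2s_i(T)^2$ for every linear contraction $\Phi$. We need an analogue for nonlinear $\Phi$. To cover activations that are not homogeneous, we allow $\Phi$ to vary in a small family.

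\begin{Definition}[Order of a family]
Let $\cP$ be a family of $1$-Lipschitz maps $\Phi:\R^n\to\R^n$ with $\Phi(0)=0$, and let $r\ge1$ be an integer. We say that $\cP$ has \emph{order} $r$ if, for each $j\ge1$, there is a set $\cP_j$ of at most $2^{r3^j}$ maps such that every $\Phi\in\cP$ has some $\Phi_j\in\cP_j$ with
\[
\sup_{\|z\|_2\le1}\|\Phi(z)-\Phi_j(z)\|_2\le\sqrt2\cdot3^{-j}.
\]
\end{Definition}

A family consisting of one map has order $1$.

\begin{Lemma}\label{lem:act}
The family of all entrywise maps $z\mapsto\varphi(z)$, where $\varphi:\R\to\R$ is $1$-Lipschitz and $\varphi(0)=0$, has order $r=2+2\lceil\log_4n\rceil$.
\end{Lemma}

\begin{proof}
Let $g=\lceil\log_4n\rceil$. Consider the intervals $[0,2^{-g}]$ and $[2^{-i},2^{1-i}]$ for $1\le i\le g$, together with their reflections. Cut each of them into $3^j$ equal pieces. This divides $[-1,1]$ into $r3^j$ pieces, whose lengths do not decrease away from the origin. A piece containing $x$ has length at most $3^{-j}\max\{|x|,n^{-1/2}\}$. There are $2^{r3^j}$ continuous functions $\psi$ on $[-1,1]$ with $\psi(0)=0$ and slope $\pm1$ on each piece.

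Given $\varphi$, choose the slopes of $\psi$ moving outward from the origin. Suppose that $|\varphi-\psi|\le\Delta$ at the inner end of a piece of length $\Delta$. Since $\varphi$ changes by at most $\Delta$ on the piece, one of the two slopes gives $|\varphi-\psi|\le\Delta$ at the outer end. The function $\varphi-\psi$ is monotone on the piece, so the bound holds throughout it. The next piece is at least as long, and the induction continues. For $\|z\|_2\le1$ we conclude that
\[
\|\varphi(z)-\psi(z)\|_2^2\le9^{-j}\sum_{i=1}^n\Big(z_i^2+\frac1n\Big)\le2\cdot9^{-j}.\qedhere
\]
\end{proof}

The next lemma says that $e^{O(k)}$ directions can exploit only about $k$ singular values of a matrix, however the directions are placed.

\begin{Lemma}\label{lem:max}
Let $M\in\R^{m\times n}$ and $\beta(k)=\sum_{i\le k}s_i(M)^2$. If $k\ge1$ is an integer and $\mathcal U$ is a set of at most $e^{8k/3}$ unit vectors, then
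\[
\E\max_{u\in\mathcal U}\langle\zeta,Mu\rangle^2\le16\,\beta(k).
\]
\end{Lemma}

\begin{proof}
By the singular value decomposition, $M=M'+M''$ with $\|M'\|_F^2=\beta(k)$ and $\|M''\|_2^2=s_{k+1}(M)^2\le\beta(k)/k$. For the first part,
\[
\E\max_u\langle\zeta,M'u\rangle^2\le\E\|M'^\top\zeta\|_2^2=\beta(k).
\]
For the second, Hoeffding's inequality gives $\Pr(\langle\zeta,M''u\rangle^2>x\beta(k)/k)\le2e^{-x/2}$. Integrating the union bound over $x$ yields
\[
\E\max_u\langle\zeta,M''u\rangle^2\le\frac{\beta(k)}k\big(2\log(2|\mathcal U|)+2\big)\le9\beta(k).
\]
The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\begin{Theorem}[Nonlinear Horn inequality]\label{thm:horn}
Let $M\in\R^{m\times n}$, let $T\in\R^{n\times n}$ satisfy $\|T\|_2=1$, and let $\cP$ have order $r$. Then
\[
\E\sup_{\Phi\in\cP,\ \|\xi\|_2\le1}\big|\langle\zeta,M\Phi(T\xi)\rangle\big|\le350\,\Gamma,\qquad
\Gamma^2=\sum_{i\le r}s_i(M)^2+\sum_{i>r}s_i(T)^2s_i(M)^2.
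\]
In particular, for a single $1$-Lipschitz map with $\Phi(0)=0$, the bound holds with $\Gamma^2=\sum_is_i(T)^2s_i(M)^2$.
\end{Theorem}

\begin{proof}
We approximate $\Phi(T\xi)$ at a sequence of scales. The spectrum of $T$ determines the number of approximants at each scale, and Lemma~\ref{lem:max} brings in the spectrum of $M$.

\emph{Step 1: the scales.} For $l\ge0$, let $E_l$ be the span of the right singular vectors of $T$ with singular values in $(2^{-l-1},2^{-l}]$. The spaces $E_l$ are mutually orthogonal, and so are the spaces $TE_l$. Define
\[
n_l=\max\big\{r,\ \#\{i:s_i(T)>2^{-l-1}\}\big\},\qquad k_j=\sum_{l=0}^j3^{j-l}n_l.
\]
Then $\dim E_l\le n_l$, $k_j\ge r3^j$, and $k_{j-1}\le k_j/3$.

Let $a_i=1$ for $i\le r$ and $a_i=s_i(T)$ for $i>r$. Then $i\le n_l$ exactly when $2^{-l}<2a_i$. The function $\beta$ of Lemma~\ref{lem:max} is subadditive, since its increments are nonincreasing. Hence $\beta(k_j)\le\sum_{l\le j}3^{j-l}\beta(n_l)$, and
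\begin{equation}\label{eq:budget}
\sum_{j\ge0}4^{-j}\beta(k_j)\le4\sum_{l\ge0}4^{-l}\beta(n_l)=4\sum_is_i(M)^2\sum_{l:\,2^{-l}<2a_i}4^{-l}\le\frac{64}3\,\Gamma^2.
\end{equation}

\emph{Step 2: approximating $T\xi$.} Fix $\xi$ with $\|\xi\|_2\le1$, and let $\xi_l$ be its projection onto $E_l$. Put
\[
c_j^2=\sum_{l\ge0}2^{-|j-l|}\|\xi_l\|_2^2,\qquad\text{so that}\qquad c_j\le1,\quad\sum_{j\ge0}c_j^2\le3.
\]
Let $\bar c_j$ be the least positive multiple of $2^{-j}$ that is at least $c_j$. It takes at most $2^j$ values as $\xi$ varies, and $\bar c_j\le c_j+2^{-j}$.

For $l<j$, the vector $T\xi_l$ lies in the ball of $TE_l$ of radius $2^{-j}\bar c_j\,2^{3(j-l)/2}$. By the volumetric bound, this ball has a net of precision $2^{-j}\bar c_j\,2^{-(j-l)/2}$ with at most
\[
(1+2\cdot4^{j-l})^{n_l}\le\exp(3^{j-l}n_l)
\]
points. Fix one such net for each $j$, each $l<j$ and each possible value of $\bar c_j$. Replace every $T\xi_l$ with $l<j$ by a nearest net point, and let $z_j'$ be the sum of these points. By orthogonality,
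\[
\|T\xi-z_j'\|_2^2\le4^{-j}\bar c_j^2\sum_{l<j}2^{-(j-l)}+\sum_{l\ge j}4^{-l}\|\xi_l\|_2^2\le2\cdot4^{-j}\bar c_j^2.
\]
Let $z_j$ be the point of the unit ball nearest to $z_j'$. Since $T\xi$ lies in that ball, the same error bound holds for $z_j$. As $\xi$ varies, $z_j$ takes at most $2^je^{k_j}$ values.

\emph{Step 3: passing through the nonlinearity.} Let $u=\Phi(T\xi)$. Put $u_0=0$ and $u_j=\Phi_j(z_j)$ for $j\ge1$. We have $j\le k_j/3$ and $r3^j\le k_j$. So, as $(\Phi,\xi)$ varies, the number of values of $u_j$ is at most
\[
2^je^{k_j}2^{r3^j}\le e^{k_j}2^{4k_j/3}\le e^{2k_j}.
\]
Because $\Phi$ is $1$-Lipschitz,
\[
\|u-u_j\|_2\le2^{-j}\vartheta_j,\qquad\vartheta_j=\sqrt2\,\big(\bar c_j+(2/3)^j\big).
\]
This also holds for $j=0$, since $\|u\|_2\le1$. In particular $u_j\to u$. The triangle inequality in $\ell_2$ gives
\[
\Big(\sum_{j\ge0}\vartheta_j^2\Big)^{1/2}\le\sqrt2\,\Big(\sqrt3+\sqrt{4/3}+\sqrt{9/5}\Big)\le6.
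\]
Since $2^j\|u_j-u_{j-1}\|_2\le\vartheta_j+2\vartheta_{j-1}$, every pair $(\Phi,\xi)$ satisfies
\begin{equation}\label{eq:incr}
\Big(\sum_{j\ge1}4^j\|u_j-u_{j-1}\|_2^2\Big)^{1/2}\le18.
\end{equation}

\emph{Step 4: summing the increments.} Let $\mathcal U_j$ be the set of all nonzero increments $u_j-u_{j-1}$, normalized to unit length. It does not depend on $\zeta$, and $|\mathcal U_j|\le e^{2k_j+2k_{j-1}}\le e^{8k_j/3}$. Put $Y_j=\max_{x\in\mathcal U_j}|\langle\zeta,Mx\rangle|$, with $Y_j=0$ if $\mathcal U_j$ is empty. By \eqref{eq:incr} and the Cauchy--Schwarz inequality,
\[
|\langle\zeta,Mu\rangle|\le\sum_{j\ge1}\|u_j-u_{j-1}\|_2\,Y_j\le18\Big(\sum_{j\ge1}4^{-j}Y_j^2\Big)^{1/2}.
\]
The right side does not depend on $(\Phi,\xi)$. By Jensen's inequality, Lemma~\ref{lem:max} and \eqref{eq:budget}, its expectation is at most $18\cdot4\cdot\sqrt{64/3}\;\Gamma\le350\,\Gamma$.
\end{proof}

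\begin{Remark}
The single-map bound is optimal up to the constant for every pair $(M,T)$. Indeed, an orthogonal map $\Phi$ that aligns the singular vectors has $\|M\Phi T\|_F=\Gamma$, and the left side is then at least $\Gamma/\sqrt2$ by \eqref{eq:mom}.

The proof combines two classical ideas. One is the multiplicativity of entropy numbers \citep{cs}, used in learning theory by \citet{wss}. The other is that an ellipsoid admits approximations with square-summable errors, as in the ellipsoid theorem of \citet{tal}. This is what avoids logarithmic losses in \eqref{eq:incr}. The chain rule of \citet{maurerchain} also treats compositions, but it adds the complexities of the two stages, whereas Theorem~\ref{thm:horn} multiplies their spectra.
\end{Remark}

\subsection{Generalization Error Bound}

We can now state the main result. It makes no assumption on the graph or on the distribution $\mathcal D$.

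\begin{Theorem}\label{thm:main}
Let $K\ge2$ and let Assumption~\ref{ass} hold. For every graph and every sample $\cS$,
\begin{equation}\label{eq:main}
\Rad(\F)\le350\,\Lambda\sqrt{\frac{\kappa(\cS)}m}.
\end{equation}
Consequently, for $0<\delta<1$, with probability at least $1-\delta$, all $f\in\F$ satisfy
\[
\epsilon(f)\le\hat\epsilon(f)+700\,L\Lambda\sqrt{\frac{\kappa(\cS)}m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\]
\end{Theorem}

\begin{proof}
Since $\|\Ah\|_2=1$ and $|\sigma(x)|\le|x|$, we have $\|H^{(l)}\|_F\le R_l\|H^{(l-1)}\|_F$. Therefore
\[
\|H^{(K-2)}W^{(K-1)}\|_F\le\sqrt n\,BR_1\cdots R_{K-1}.
\]
We reduce to a single hidden unit by a rescaling argument in the style of \citet{nts}, applied here to the columns of this matrix. Zero columns do not contribute to the output. Write the others as $t_i\xi_i$ with $t_i>0$ and $\|\xi_i\|_2=1$, and let $w_i$ be the corresponding entries of $W^{(K)}$. With $\sigma_t(x)=\sigma(tx)/t$,
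\[
f=\sum_iw_it_i\,\Ah\,\sigma_{t_i}(\Ah\xi_i),\qquad\sum_i|w_i|t_i\le R_K\Big(\sum_it_i^2\Big)^{1/2}\le\sqrt n\,\Lambda.
\]
It follows that
\[
\Rad(\F)\le\frac{\sqrt n\,\Lambda}m\;\E_\zeta\sup_{t>0,\ \|\xi\|_2\le1}\big|\langle\zeta,\Ah_\cS\,\sigma_t(\Ah\xi)\rangle\big|.
\]
The family $\{\sigma_t:t>0\}$ has order $r_\sigma$. It is a single map if $\sigma$ is homogeneous, and Lemma~\ref{lem:act} applies otherwise. Theorem~\ref{thm:horn} with $M=\Ah_\cS$ and $T=\Ah$ has $\Gamma^2=\frac mn\kappa(\cS)$, which gives \eqref{eq:main}. Lemma~\ref{lem:std} gives the second claim.
\end{proof}

Under uniform sampling, the bound can be expressed through the graph alone.

\begin{Corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main} and uniform sampling,
\begin{equation}\label{eq:kbar}
\E\kappa(\cS)\le\bar\kappa:=\min\bigg\{\tau_\sigma\sqrt{1+\frac nm},\ \ \tau_\sigma+\frac n{m\,d_{\min}}\sum_{k\le\min\{m,n\}}\mu_k^2\bigg\}.
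\end{equation}
Hence $\E\Rad(\F)\le350\Lambda\sqrt{\bar\kappa/m}$, and with probability at least $1-\delta$, all $f\in\F$ satisfy
\begin{equation}\label{eq:cor}
\epsilon(f)\le\hat\epsilon(f)+700\,L\Lambda\sqrt{\frac{\bar\kappa}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}
In particular, \eqref{eq:intro} holds for the ReLU.
\end{Corollary}

\begin{proof}
Let $\Sigma=\frac nm\Ah_\cS\Ah_\cS^\top$, whose entries are $\frac nm(\Ah^2)_{v_iv_j}$, and let $\Sigma^\circ$ be its off-diagonal part. Writing $\operatorname{eig}_k$ for the $k$-th largest eigenvalue, we have
\[
\kappa(\cS)=\sum_{k\le\min\{m,n\}}\mu_k^2\operatorname{eig}_k(\Sigma).
\]
Since the nodes are independent and uniform,
\[
\E\|\Sigma^\circ\|_F^2=\frac{m-1}m\|\Ah^2\|_F^2\le\tau,\qquad\E\sum_i\Sigma_{ii}^2=\frac nm\sum_v(\Ah^2)_{vv}^2\le\frac nm\,\tau.
\]
The Cauchy--Schwarz inequality gives $\kappa(\cS)\le\sqrt{\tau_\sigma}\,\|\Sigma\|_F$. Taking expectations proves the first bound in \eqref{eq:kbar}.

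For the second, note that $(\Ah^2)_{vv}=\sum_u\At_{uv}/(d_ud_v)\le1/d_{\min}$. Weyl's inequality then gives $\operatorname{eig}_k(\Sigma)\le\operatorname{eig}_k(\Sigma^\circ)+n/(md_{\min})$. Thus
\[
\kappa(\cS)\le\sqrt{\tau_\sigma}\,\|\Sigma^\circ\|_F+\frac n{m\,d_{\min}}\sum_{k\le\min\{m,n\}}\mu_k^2,
\]
and we take expectations again. The remaining claims follow from \eqref{eq:main}, Jensen's inequality and Lemma~\ref{lem:std}.
\end{proof}

\begin{Remark}\label{rem:ext}
Inequality \eqref{eq:cor} also holds when the labels are fixed and $\cS$ is a uniformly random subset of $V$ of size $m$. For $t>0$, the quantity $\exp(t\sup_f(\epsilon(f)-\hat\epsilon(f)))$ is a convex function of $\sum_je_{v_j}$. Its expectation is therefore no larger without replacement than with replacement (\citealp[Theorem 4]{hoeffding}; see \citealp{gn} for vectors). The second inequality of Lemma~\ref{lem:std} is proved by bounding exactly these exponential moments.

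For $c$ outputs and a loss that is $L$-Lipschitz in the Euclidean norm, each output coordinate lies in $\F$. The vector contraction inequality of \citet{maurervec} then gives the same bounds with the complexity term multiplied by $\sqrt2\,c$.
\end{Remark}

\subsection{Implications: Four-Cycle Mass Controls Generalization}

Combining the two directions determines the order of the Rademacher complexity.

\begin{Corollary}\label{cor:sharp}
Let $\sigma$ be the ReLU and let sampling be uniform.
\begin{enumerate}
\item Let $K=2$ and $\alpha>0$. For every graph and every $m\ge\alpha n$, we have $\E\Rad(\F)\asymp\Lambda\sqrt{\tau/m}$, with constants depending only on $\alpha$.
\item For the graphs and features of Theorem~\ref{thm:fixed}, with $K=2$ and any $m\ge n/d$,
\[
\frac\Lambda{30}\sqrt{\frac\tau m}\le\E\Rad(\F_X)\le\E\Rad(\F)\le860\,\Lambda\sqrt{\frac\tau m}.
\]
\item Fix $K\ge2$ and $p>0$, and take $m=n$. The quantity $\sqrt m\,\sup_X\E\Rad(\F_X)$ is bounded along every sequence of graphs with bounded $\sum_k|\lambda_k|^p$ if and only if $p\le4$.
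\end{enumerate}
\end{Corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:every}, Corollary~\ref{cor:main} and $\tau\ge1$.

For the second, use \eqref{eq:spec}, the identity $n/d=2c\omega/(q+2)$, and the inequality $(1+\sqrt q)^2\le\frac32(q+2)$. For $m\ge n/d$ they give
\[
\frac n{md}\sum_{k\le\min\{m,n\}}\lambda_k^2\le2c+\frac{2c\omega}{q+2}\cdot\frac{(1+\sqrt q)^2}{(q+2)^2}\le5c\le5\tau.
\]
So $\bar\kappa\le6\tau$, and $350\sqrt6<860$.

For the third, if $p\le4$ then $\tau\le\sum_k|\lambda_k|^p$ and Corollary~\ref{cor:main} applies. If $p>4$, Theorem~\ref{thm:deep} gives a sequence along which the quantity diverges.
\end{proof}

\begin{Remark}
The gain comes from using two aggregations jointly. If one uses only the last aggregation and the bound $\|H^{(K-1)}W^{(K)}\|_2\le\sqrt n\Lambda$, the standard estimate for linear classes gives
\begin{equation}\label{eq:easy}
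\Rad(\F)\le\frac{\Lambda\sqrt n\,\|\Ah_\cS\|_F}m\le\Lambda\sqrt{\frac nm}.
\end{equation}
Under uniform sampling, this leads to $\tr(\Ah^2)$ in place of $\tr(\Ah^4)$. By \eqref{eq:kappa}, Theorem~\ref{thm:main} is never worse than \eqref{eq:easy} apart from its constant, which we have not optimized. Table~\ref{tab} shows that it can be better by a power of $n$. The example is the point--line incidence graph of a projective plane, that is, \eqref{eq:levi} with $b=c=1$.
\end{Remark}

\begin{table}[ht]
\centering
\caption{Order of the factor multiplying $\Lambda/\sqrt m$ for two-layer ReLU GCNs, with $\cS=V$ and worst-case features.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Bound & General graph & Incidence graph\\
\hline
\citet{wang} & $\eta$ & $n^{3/2}$\\
\citet{mart} & $\sqrt n$ & $n^{1/2}$\\
Last aggregation only, Eq.~\eqref{eq:easy} & $(\tr\Ah^2)^{1/2}$ & $n^{1/4}$\\
Theorem~\ref{thm:main} & $(\tr\Ah^4)^{1/2}$ & $1$\\
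\hline
\end{tabular}
\end{table}

\begin{Remark}
These results change the interpretation of edges. A regular graph has $\tau\le n^2/\eta$, so the worst-case capacity under spectral norm constraints decreases as the number of edges grows. The edge count also does not determine the capacity. The incidence graph and a disjoint union of $\sqrt n$ equal cliques both have $\eta\asymp n^{3/2}$, but their four-cycle masses are of order $1$ and $\sqrt n$. At a given degree, capacity is larger when neighborhoods overlap more.
\end{Remark}

\section{Conclusion}\label{sec:con}

We have shown that the generalization error of GCNs with spectrally bounded weights is controlled by the four-cycle mass $\tr(\Ah^4)$. The bound holds at every width and at every depth from two on, because the spectra of the last two aggregations multiply across the activation between them. The lower bounds show that the dependence on $\tau$ and the exponent four are both optimal.

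Three questions remain open. First, we do not know whether the factor $(1+n/m)^{1/4}$ in \eqref{eq:intro} can be removed on every graph when labels are scarce. The second bound in \eqref{eq:kbar} removes it in cases such as Corollary~\ref{cor:sharp}(2). Second, with fixed features we prove sharpness on families of graphs, and an individual graph may admit a smaller bound. Third, our argument needs the last two aggregation matrices to be fixed, so it does not improve the bounds of \citet{wang} for learned attention.

\begin{thebibliography}{99}\small

\bibitem[Bartlett and Mendelson(2002)]{bm}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.

\bibitem[Carl and Stephani(1990)]{cs}
B.~Carl and I.~Stephani. \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge University Press, 1990.

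\bibitem[Chung et~al.(1989)]{cgw}
F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson. Quasi-random graphs. \emph{Combinatorica}, 9:345--362, 1989.

\bibitem[Esser et~al.(2021)]{esser}
P.~M. Esser, L.~C. Vankadara, and D.~Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. In \emph{NeurIPS}, 2021.

\bibitem[Garg et~al.(2020)]{garg}
V.~Garg, S.~Jegelka, and T.~Jaakkola. Generalization and representational limits of graph neural networks. In \emph{ICML}, 2020.

\bibitem[Gross and Nesme(2010)]{gn}
D.~Gross and V.~Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58:13--30, 1963.

\bibitem[Horn(1950)]{horn}
A.~Horn. On the singular values of a product of completely continuous operators. \emph{PNAS}, 36:374--375, 1950.

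\bibitem[Ju et~al.(2023)]{ju}
H.~Ju, D.~Li, A.~Sharma, and H.~R. Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. In \emph{AISTATS}, 2023.

\bibitem[Keriven and Viegas(2026)]{keriven}
N.~Keriven and Y.~Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

\bibitem[Kipf and Welling(2017)]{kipf}
T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.

\bibitem[Lata{\l}a and Oleszkiewicz(1994)]{lo}
R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Mathematica}, 109:101--104, 1994.

\bibitem[Liao et~al.(2021)]{liao}
R.~Liao, R.~Urtasun, and R.~Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. In \emph{ICLR}, 2021.

\bibitem[Lv(2021)]{lv}
S.~Lv. Generalization bounds for graph convolutional neural networks via Rademacher complexity. arXiv:2102.10234, 2021.

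\bibitem[Martirosyan et~al.(2026)]{mart}
V.~A. Martirosyan, D.~Malitesta, H.~Talbot, J.~H. Giraldo, and F.~D. Malliaros. Generalization bounds for spectral GNNs via Fourier domain analysis. In \emph{AISTATS}, 2026. arXiv:2604.00918.

\bibitem[Maurer(2016a)]{maurerchain}
A.~Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science}, 650:109--122, 2016.

\bibitem[Maurer(2016b)]{maurervec}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Mohri et~al.(2018)]{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Neyshabur et~al.(2015)]{nts}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Oono and Suzuki(2020)]{oono}
K.~Oono and T.~Suzuki. Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks. In \emph{NeurIPS}, 2020.

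\bibitem[Talagrand(2014)]{tal}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Vardi et~al.(2022)]{vardi}
G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022. arXiv:2202.06233.

\bibitem[Verma and Zhang(2019)]{verma}
S.~Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. In \emph{KDD}, 2019.

\bibitem[Wang et~al.(2026)]{wang}
P.~Wang, L.~Bai, X.~Yang, R.~Y.~D. Xu, and J.~Liang. Rethinking generalization in graph neural networks: A structural complexity perspective. arXiv:2605.13597, 2026.

\bibitem[Williamson et~al.(2001)]{wss}
R.~C. Williamson, A.~J. Smola, and B.~Sch\"olkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. \emph{IEEE Transactions on Information Theory}, 47:2516--2532, 2001.

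\end{thebibliography}

\end{document}
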